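# The Noise Floor of Accelerated Search under Unreliable Gradient Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic search methods use function values to screen gradient estimates that are accurate only with probability $p$. When function-value differences carry an error $\epsilon_{\rm f}$, existing analyses for smooth strongly convex objectives stop at an objective gap of order $\kappa\epsilon_{\rm f}$, where $\kappa$ is the condition number. We determine the actual limit for $p\le 1/2$, where resampling cannot identify the gradient. With a polynomial, dimension-free number of oracle calls, the best attainable gap is $\epsilon_{\rm f}\min\{\kappa,1/p\}$ up to logarithmic factors. For fixed $p$ it is $\Theta(\epsilon_{\rm f})$, independently of $\kappa$. The upper bound comes from Ascent-Verified Search (AVS), which tests a gradient by trying to *increase* the objective. AVS allows arbitrary corruption. For fixed $p$ and targets $\varepsilon\gtrsim\epsilon_{\rm f}\log\kappa$, it uses $\widetilde O(\sqrt\kappa+\kappa\epsilon_{\rm f}/\varepsilon)$ calls. Its internal computation is not efficient, but a polynomial-time variant reaches the gap $O(\sqrt\kappa\,\epsilon_{\rm f}/p)$. The lower bound holds for all randomized methods.

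## 1 Introduction

Nesterov's method minimizes an $L$-smooth, $\mu$-strongly convex function with $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients, where $\kappa=L/\mu$, and this order is optimal [Nes83, NY83]. Probabilistic search methods ask much less of the gradient. An estimate need only be accurate with some probability $p$, and function values decide whether the step it proposes is taken [CS18].

If the function values are also inexact, these decisions can be wrong, and convergence is guaranteed only to a neighborhood of the optimum. We call the smallest attainable objective gap the *noise floor*. We study its size, and the cost of approaching it, for the problem

$$\min_{x\in\mathbb R^n}\phi(x).$$

The closest method is Safeguarded Accelerated Adaptive Search (SAAS) of Zhang, Liao, Han and Guo [ZLHG26]. SAAS retains the $\sqrt\kappa$ dependence under corrupted gradients, provided that the corruption is bounded. Its function-value error is assumed proportional to the step size. If $\epsilon_{\rm f}$ denotes the resulting error at steps of order $1/L$, its guarantee requires

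$$\varepsilon\gtrsim\kappa\,\epsilon_{\rm f}.\tag{1}$$

The same restriction appears for nonaccelerated search [BCS21, JSX24], and for the same reason. A gradient step guarantees the decrease $\|\nabla\phi(x)\|^2/(2L)$, which may be only $(\phi(x)-\phi^\star)/\kappa$. Below the level (1), a descent test may therefore fail to distinguish the gradient from a corrupted vector.

For $p>1/2$, resampling avoids this difficulty, because most samples cluster around the gradient. For $p\le1/2$, there may be several equally large clusters. Scheinberg and Xie single out this regime [SX25]. They note, for example, that a minibatch of size 32 from data with 5% outliers is clean with probability about $0.19$. We ask whether (1) is a real barrier in this regime.

Our starting point is an asymmetry in convexity. A true gradient predicts a *decrease* reliably only for short steps. A predicted *increase* is realized at every distance, because

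$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle .$$

An ascent test can therefore produce a signal above the noise when a descent test cannot.

To use this, we keep a distribution over possible minimizers and query at a weighted average of these points and the current iterate. Each gradient candidate proposes a change of weights that should raise the objective. If a proposal succeeds, we adopt it. If all proposals fail, the candidates that remain plausible jointly exclude half of the current weight. We then make progress without learning which candidate is correct. We call the resulting method *Ascent-Verified Search* (AVS).

### 1.1 Problem setting and oracle models

**Assumption 1 (Convexity and smoothness).** The function $\phi$ is $\mu$-strongly convex with $\mu\ge0$, has an $L$-Lipschitz gradient, and attains its minimum $\phi^\star$ at a point $x^\star$.

**Assumption 2 (First-order oracle $\mathbf{FO}(p,\epsilon_{\rm g},\eta)$).** A call at $y$ returns a vector $G$. Conditionally on the past, with probability at least $p\in(0,1]$,

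$$\|G-\nabla\phi(y)\|\le\epsilon_{\rm g}+\eta\|\nabla\phi(y)\|.\tag{2}$$

We call such an output *accurate*. All other outputs are arbitrary.

**Assumption 3 (Zeroth-order oracle $\mathbf{ZO}(\epsilon_{\rm f})$).** A call at a pair $(y,x)$ returns a number $D(y,x)$ with

$$|D(y,x)-(\phi(y)-\phi(x))|\le\epsilon_{\rm f}.$$

**Remark 1 (Scope of the models).** Both oracles may depend adversarially on the entire history, so averaging need not reduce their errors. No moment or almost-sure bound is imposed on corrupted gradients. By Markov's inequality, an oracle with mean error at most $\epsilon_{\rm g}$, such as sFO in [ZLHG26], is an $\mathbf{FO}(1/2,2\epsilon_{\rm g},0)$. Their oracle cFO, called with a fixed small step size, also satisfies Assumption 2.

Complexity means the total number of calls to the two oracles. We assume a known bound $\Delta_0\ge\phi(x_0)-\phi^\star$ and write $\delta$ for the failure probability. The notation $\widetilde O$ hides polylogarithmic factors in $\kappa$, $1/p$, $\Delta_0/\varepsilon$, $1/\delta$ and the parameter $1/\nu$ introduced below. It hides no dependence on $n$.

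### 1.2 Contributions

- We remove the condition number from (1). For every $p>0$, AVS reaches the gap $O(\epsilon_{\rm f}/p+\epsilon_{\rm g}^2/\mu)$ in polynomially many calls (Theorem 2).

- We show that acceleration extends well below (1). For fixed $p$, AVS uses $\widetilde O(\sqrt\kappa)$ calls down to gaps of order $\sqrt\kappa\,\epsilon_{\rm f}$, and $\widetilde O(\kappa\epsilon_{\rm f}/\varepsilon)$ calls from there to $\epsilon_{\rm f}\log\kappa$. For general convex objectives, it lowers the floor from order $\sqrt{\epsilon_{\rm f}}$ to $\widetilde O(\epsilon_{\rm f}/p)$ without a bounded-trajectory assumption (Corollary 1).

- We prove that every method using $N$ calls has a floor of order at least $\epsilon_{\rm f}\,q/\log^2(Nq)$, where $q=\min\{\kappa,1/p\}$ and $p\le1/2$ (Theorem 4). Thus, up to logarithms, (1) is necessary only when $p\lesssim1/\kappa$.

- We give a polynomial-time variant with floor $O(\sqrt\kappa\,\epsilon_{\rm f}/p)$ when the accurate gradients are exact (Theorem 3).

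AVS takes $L$, $\mu$ and $p$ as inputs, requires the relative error $\eta$ to be polynomially small in $\kappa$, and is efficient only in its oracle calls.

## 2 Algorithm: Ascent-Verified Search

Throughout this section $\mu>0$. The method runs in phases, each of which halves a bound $\Delta$ on the objective gap. Within a phase, an online learner proposes distributions over possible minimizers. A search routine answers each proposal with a loss function that vanishes near $x^\star$ but has a substantial mean under the proposal.

> **Algorithm 1 (AVS).** Set $x\leftarrow x_0$. For $\Delta=\Delta_0,\Delta_0/2,\dots$, as long as $\Delta>\varepsilon$, run the following phase. Then return $x$.
>
> 1. Choose a finite subset $U$ of the ball $B(x,R/3)$ such that every point of the ball is within $\sqrt{d/L}$ of $U$.
> 2. For $t=1,\dots,T$, compute a distribution $\pi_t$ on $U$ from $h_1,\dots,h_{t-1}$ by Lemma 3, and set $h_t\leftarrow\mathrm{Search}(\pi_t)$.
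>
> **Descent rule.** Whenever a zeroth-order call gives $D(y,x)\le-\tau$, set $x\leftarrow y$ and restart the current search with the same $\pi_t$.

### 2.1 Algorithmic conventions

The free parameters are $\nu\in(0,1/2]$, a real number $m\ge3$, a batch size $b$, and the number of rounds $T$. We set

$$k=\lfloor2/p\rfloor,\qquad \alpha=\frac1{2k},\qquad\beta=\frac3m,\qquad A=(102\kappa)^{2\nu},\qquad I=1+4k\ln(102\kappa).$$

In the phase with bound $\Delta$, we use

$$d=\frac\Delta4,\qquad\tau=\frac dm,\qquad R=3\sqrt{\frac{2\Delta}\mu},\qquad\Gamma=\sqrt{20L\tau},\qquad\omega=\frac{\nu d}{40R}.$$

A phase is *admissible* if its initial gap is at most $\Delta$ and

$$\epsilon_{\rm f}\le\frac{\nu\tau}{32k},\qquad 2\epsilon_{\rm g}+2\eta\Gamma\le\omega\le\frac\Gamma4.\tag{3}$$

In an admissible phase, each use of the descent rule lowers $\phi(x)$ by at least $\tau/2$. The rule is therefore used at most $8m$ times. By strong convexity, $x$ stays within $R/3$ of $x^\star$. It follows that

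$$\operatorname{diam}(U\cup\{x\})\le R,\qquad \max_{u\in U}\phi(u)-\phi^\star\le\frac L2\Big(\frac{2R}3\Big)^2=16\kappa d.\tag{4}$$

### 2.2 True batches and candidate lists

At a point $y$, we build a list $\mathcal G$ as follows.

1. Draw $b$ first-order samples at $y$.
2. For each sample $G$ with $\|G\|>\Gamma$, query $D(y-G/L,x)$ and discard $G$.
3. While some remaining sample has at least $pb/2$ remaining samples within distance $2\omega$, counting itself, add it to $\mathcal G$ and delete those samples.

The list has at most $k$ vectors, each of norm at most $\Gamma$. A batch is *true* if at least $pb/2$ of its samples are accurate. The number of accurate samples stochastically dominates a $\mathrm{Binomial}(b,p)$ variable. Hence, conditionally on the past,

$$\mathbb P(\text{the batch is true})\ge1-e^{-pb/8}.\tag{5}$$

**Lemma 1 (Candidate list).** Suppose that $\epsilon_{\rm f}\le\tau$, the second condition in (3) holds, and $\phi(y)\le\phi(x)+3\tau$. If the batch is true and the descent rule is not triggered, then some $g\in\mathcal G$ satisfies $\|g-\nabla\phi(y)\|\le3\omega$.

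*(Proof in the appendix)*

### 2.3 Weighted extrapolation and the ascent test

For weights $w:U\to[0,\infty)$ with total mass $|w|$, define

$$y(w)=\frac{x+\sum_uw(u)\,u}{1+|w|},\qquad F(w)=(1+|w|)\big(\phi(y(w))-\phi(x)+d\big)-d .$$

Let $\widehat F(w)$ be the same expression with $D(y(w),x)$ in place of $\phi(y(w))-\phi(x)$. It is evaluated once for each $w$ and stored. For $|w|\le1$ we have $|\widehat F(w)-F(w)|\le2\epsilon_{\rm f}$.

> **Algorithm 2 ($\mathrm{Search}(\pi)$).**
>
> 1. **Initialize.** Set $w\leftarrow\beta\pi$.
> 2. **Rescale.** If $\widehat F(w)>2\tau$, bisect over $s\in[0,1]$ until $\widehat F(sw)\in[\tau,2\tau]$, and set $w\leftarrow sw$.
> 3. **Query.** Build the list $\mathcal G$ at $y=y(w)$.
> 4. **Ascent test.** For each $g\in\mathcal G$, let $r^g\le w$ be the part of $w$ of mass $\alpha|w|$ on which $\langle g,\cdot\rangle$ is smallest, splitting one atom if necessary. Put $w^g=(1+\nu\alpha)(w-r^g)$. If $\widehat F(w^g)\ge\tau$ for some $g$, set $w\leftarrow w^g$ and go to Step 2.
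> 5. **Output.** Put $\theta=\nu\tau/(4|w|)$ and $\ell_g(u)=D(y,x)+d+\langle g,u-y\rangle$. Let $\mathcal K$ be the set of $g\in\mathcal G$ for which $\{u:\ell_g(u)<\theta\}$ has $w$-mass at most $\alpha|w|$. Return
> $$h(u)=\min_{g\in\mathcal K}[\ell_g(u)]_+ ,$$
> or $h=0$ if $\mathcal K$ is empty.

**Lemma 2 (One search).** Consider a search in an admissible phase, and suppose that its batches are true. The search uses at most $I$ batches and $O(I(b+k+\log\kappa))$ calls. Unless the descent rule interrupts it, it returns a loss $h$ such that

$$\mathbb E_{u\sim\pi}\,h(u)\ge\frac{\nu d}{24A},\tag{6}$$

and $h(u)=0$ for every $u\in U$ with $\phi(u)\le\phi(x)-3d/2$.

*Proof.* **Step 1: A tangent inequality.** For $y=y(w)$, define the exact shifted tangent

$$\ell_w^\circ(u)=\phi(y)-\phi(x)+d+\langle\nabla\phi(y),u-y\rangle .$$

For any weights $w'$, convexity of $\phi$ gives

$$F(w')+d\ge(1+|w'|)\,\ell^\circ_w(y(w'))=\ell_w^\circ(x)+\sum_uw'(u)\ell_w^\circ(u),$$

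with equality at $w'=w$. Therefore

$$F(w')\ge F(w)+\sum_u\big(w'(u)-w(u)\big)\ell_w^\circ(u).\tag{7}$$

In particular $F$ is convex, and $F(0)=0$. By (4), we have $\ell^\circ_w(u)\le\phi(u)-\phi(x)+d\le17\kappa d$ on $U$. Applying (7) at $s_+w$ gives

$$F(s_+w)-F(s_-w)\le17\kappa d\,|w|\,(s_+-s_-),\qquad0\le s_-\le s_+ .\tag{8}$$

**Step 2: Termination.** Rescaling reduces $|w|$. A successful ascent test multiplies $|w|$ by $(1+\nu\alpha)(1-\alpha)\le e^{-\alpha/2}$. Thus $|w|\le\beta\le1$ throughout. Note also that $\beta d=3\tau$.

During a bisection, the values of $F$ at the two ends of the bracket differ by at least $\tau-4\epsilon_{\rm f}\ge\tau/2$. By (8), the bracket has length at least $1/(102\kappa)$. Each bisection therefore ends after $O(\log(2\kappa))$ calls.

If the descent rule is not triggered at initialization, then $\widehat F(\beta\pi)>-(1+\beta)\tau+\beta d\ge\tau$. Consequently,

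$$\tau\le\widehat F(w)\le2\tau\quad\text{whenever a list is built}.\tag{9}$$

At such a time $F(w)\ge\tau/2$, so (8) with $s_-=0$ and $s_+=1$ gives $|w|\ge\beta/(102\kappa)$. The number $i$ of earlier successful tests thus satisfies $e^{i\alpha/2}\le102\kappa$. This proves the bounds on batches and calls. It also gives the pointwise bound

$$w\le e^{\nu\alpha i}\beta\pi\le A\beta\pi .\tag{10}$$

**Step 3: The correct candidate is retained.** Consider the final $w$. The upper bound in (9) implies $D(y,x)\le2\tau$, so Lemma 1 supplies $g\in\mathcal G$ within $3\omega$ of $\nabla\phi(y)$. By (3) and (4), on $U$,

$$|\ell_g-\ell^\circ_w|\le\epsilon_{\rm f}+3\omega R\le\nu d\Big(\frac1{192}+\frac3{40}\Big)\le\frac{\nu d}{12}\le\theta .\tag{11}$$

The ascent test failed for $g$, so $F(w^g)<\tau+2\epsilon_{\rm f}$. Convexity and $F(0)=0$ give $F(w-r^g)\le F(w^g)/(1+\nu\alpha)$. Using (7), (9), $\nu\alpha\le1/8$ and $\epsilon_{\rm f}\le\nu\alpha\tau/16$, we obtain

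$$\sum_ur^g(u)\ell_w^\circ(u)\ge F(w)-F(w-r^g)\ge\frac{\nu\alpha\tau}{1+\nu\alpha}-4\epsilon_{\rm f}\ge\frac{\nu\alpha\tau}2=2\theta\,|r^g| .$$

Some point in the support of $r^g$ therefore has $\ell_w^\circ\ge2\theta$, and hence $\ell_g\ge\theta$ by (11). Since $r^g$ takes the smallest values of $\ell_g$ first, it contains all the mass of $\{\ell_g<\theta\}$. Thus $g\in\mathcal K$.

If $\phi(u)\le\phi(x)-3d/2$, then $\ell_w^\circ(u)\le-d/2$. By (11), $\ell_g(u)<0$, so $h(u)=0$.

**Step 4: The mean loss.** Each member of $\mathcal K$ has its affine function below $\theta$ on mass at most $\alpha|w|$. Since $k\alpha=1/2$, we have $h\ge\theta$ on mass at least $|w|/2$. Hence $\sum_uw(u)h(u)\ge\nu\tau/8$, and (10) gives (6). ∎

### 2.4 Counting completed searches

The losses are not convex, because they take a minimum over candidates. They can nevertheless be learned at almost the rate of linear losses. Let $\mathcal H$ be the class of functions

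$$h(u)=\min_{1\le j\le k}[c_j+\langle g_j,u\rangle]_+,\qquad c_j\in\mathbb R,\quad\|g_j\|\le\Gamma .$$

**Lemma 3 (Regret).** Let $U$ be a finite subset of a ball of radius $R$, and let $T\ge2$. There is a deterministic rule choosing $\pi_t$ from $h_1,\dots,h_{t-1}$ such that, for every sequence in $\mathcal H$,

$$\sum_{t=1}^T\mathbb E_{\pi_t}h_t-\min_{u\in U}\sum_{t=1}^Th_t(u)\le\Gamma R\,\mathcal R_T,\qquad\mathcal R_T:=14\lceil\log_2T\rceil\sqrt{T\ln(2kT+1)} .$$

*(Proof in the appendix)*

## 3 Complexity analysis

### 3.1 A common phase bound

Since $\Gamma R=d\sqrt{1440\kappa/m}$, we can use the same number of rounds in every phase. Let $T\ge2$ be the least integer with

$$\sqrt{1440\kappa/m}\;\mathcal R_T<\frac{\nu T}{24A}.\tag{12}$$

**Theorem 1 (One phase).** If a phase is admissible and its batches are true, then it starts at most $T+8m$ searches and ends with $\phi(x)-\phi^\star\le\Delta/2$.

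*Proof.* There are $T$ completed searches and at most $8m$ interrupted ones. By smoothness and the choice of $U$, some $u^\star\in U$ has $\phi(u^\star)\le\phi^\star+d/2$.

Suppose that the final gap exceeds $\Delta/2=2d$. Since $\phi(x)$ never increases, $\phi(u^\star)\le\phi(x)-3d/2$ throughout the phase. Lemma 2 then gives $h_t(u^\star)=0$ and $\mathbb E_{\pi_t}h_t\ge\nu d/(24A)$ for every $t$. This contradicts Lemma 3 and (12). ∎

The count $T+8m$ behaves like $\kappa/m+m$, so the choice $m\approx\sqrt\kappa$ gives acceleration. Function noise enters through the upper limit that (3) places on $m$.

### 3.2 Strongly convex objectives

**Theorem 2 (Strongly convex complexity).** Suppose Assumptions 1–3 hold with $\mu>0$. Let $\nu\in(0,1/2]$, $\delta\in(0,1)$ and $0<\varepsilon<\Delta_0$. Set

$$m=\min\Big\{3\sqrt\kappa,\ \frac{\nu p\,\varepsilon}{256\,\epsilon_{\rm f}}\Big\},$$

with $m=3\sqrt\kappa$ if $\epsilon_{\rm f}=0$. Assume that

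$$\varepsilon\ge\frac{768\,\epsilon_{\rm f}}{\nu p},\qquad\epsilon_{\rm g}\le10^{-4}\nu\sqrt{\mu\varepsilon},\qquad\eta\le10^{-4}\nu\sqrt{m/\kappa}.\tag{13}$$

Then AVS, with a suitable batch size, returns $x$ with $\phi(x)-\phi^\star\le\varepsilon$ with probability at least $1-\delta$, using

$$\widetilde O\left(\frac{\kappa^{4\nu}}{\nu^3}\Big(\frac{\sqrt\kappa}{p^2}+\frac{\kappa\,\epsilon_{\rm f}}{p^3\,\varepsilon}\Big)\right)\tag{14}$$

oracle calls.

*(Proof in the appendix)*

**Remark 2 (Accuracy and speed).** The choice $\nu=1/2$ gives the floor $O(\epsilon_{\rm f}/p+\epsilon_{\rm g}^2/\mu)$, with an absolute constant, in polynomially many calls. The choice $\nu=1/(2+\ln\kappa)$ raises the floor by logarithmic factors and makes the prefactor in (14) polylogarithmic. For fixed $p$ and $\epsilon_{\rm g}=0$, the guarantees compare as follows, up to logarithms.

| Method | Objective gap | Calls | Relative error | Corruption |
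|---|---|---|---|---|
| SAAS [ZLHG26] | $\kappa\epsilon_{\rm f}$ | $\sqrt\kappa$ | $\kappa^{-1}$ | bounded |
| AVS, $m\approx\sqrt\kappa$ | $\sqrt\kappa\,\epsilon_{\rm f}$ | $\sqrt\kappa$ | $\kappa^{-1/4}$ | arbitrary |
| AVS, $m=3$ | $\epsilon_{\rm f}$ | $\kappa$ | $\kappa^{-1/2}$ | arbitrary |

The count $\sqrt\kappa$ cannot be improved even with exact oracles [NY83].

AVS is computationally expensive because it keeps a distribution on the net $U$. Keeping only two moments gives an efficient method, which still improves (1) by a factor $\sqrt\kappa$ for fixed $p$. Define

$$\mathcal M=\left\{\begin{pmatrix}1&z^\top\\ z&X\end{pmatrix}\succeq0:\ z\in\mathbb R^n,\ \operatorname{tr}X\le1\right\}.$$

**Theorem 3 (A polynomial-time variant).** Suppose Assumptions 1–3 hold with $\mu>0$ and $\epsilon_{\rm g}=\eta=0$. Let $0<\varepsilon<\Delta_0$ satisfy $\varepsilon\ge10^6\sqrt\kappa\,\epsilon_{\rm f}/p$. There is a method that reaches the gap $\varepsilon$ with probability at least $1-\delta$. Its numbers of oracle calls and of Euclidean projections onto $\mathcal M$ are polynomial in $\kappa$, $1/p$, $\log(\Delta_0/\varepsilon)$ and $\log(1/\delta)$. Its remaining arithmetic work is polynomial in these quantities and $n$.

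*(Proof in the appendix)*

Each projection is a semidefinite least-squares problem, which we count as a polynomial-time operation.

### 3.3 General convex objectives

**Corollary 1 (General convex complexity).** Suppose Assumptions 1–3 hold with $\mu=0$ and $\|x_0-x^\star\|\le R_0$. For $0<\varepsilon\le LR_0^2$, put $\kappa=1+LR_0^2/\varepsilon$ and $\nu=1/(2+\ln\kappa)$. There is an absolute constant $C$ with the following property. If

$$\varepsilon\ge\frac C\nu\Big(\frac{\epsilon_{\rm f}}p+R_0\epsilon_{\rm g}\Big),\qquad\eta\le\frac\nu{C\sqrt\kappa},$$

then the gap $\varepsilon$ can be reached with probability at least $1-\delta$ using

$$\widetilde O\left(\frac1{p^2}\sqrt{\frac{LR_0^2}\varepsilon}+\frac{LR_0^2\,\epsilon_{\rm f}}{p^3\varepsilon^2}\right)$$

oracle calls.

*(Proof in the appendix)*

For comparison, the convex line-search guarantee in [BCS21] requires $\varepsilon$ to be at least of order $\sqrt{L\epsilon_{\rm f}}$ times a bound on the distance from the iterates to a minimizer.

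## 4 Lower bounds

The factor $1/p$ in Theorem 2 is nearly optimal until it exceeds $\kappa$. This remains true when the accurate gradients are exact and both oracles are memoryless.

**Theorem 4 (Lower bound).** Let $p\le1/2$, $\mu>0$, $\kappa\ge2$, $\epsilon_{\rm f}>0$ and $N\ge1$. Set

$$q=\min\{\kappa,1/p\},\qquad J=\lceil\log_2(3Nq)\rceil .$$

For every randomized method making at most $N$ calls, there is an instance of Assumptions 1–3 with $\epsilon_{\rm g}=\eta=0$, $n\le12Nq$ and $\phi(0)-\phi^\star\le q\epsilon_{\rm f}$ on which its output $x$ satisfies

$$\phi(x)-\phi^\star\ge\frac{\epsilon_{\rm f}}{16}\max\Big\{1,\ \frac q{80J^2}\Big\}$$

with probability at least $1/2$.

*(Proof in the appendix)*

**Corollary 2 (The noise floor).** Let $p\le1/2$, $\kappa\ge2$, $\epsilon_{\rm f}>0$ and $\epsilon_{\rm g}=\eta=0$. Consider methods that succeed with probability $3/4$ and whose number of calls is polynomial in $\kappa$, $1/p$ and $\log(2+\Delta_0/\epsilon_{\rm f})$.

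1. Some such method guarantees the gap $O(\epsilon_{\rm f}\min\{\kappa,1/p\})$.
2. Every gap guaranteed by such a method is both $\Omega(\epsilon_{\rm f})$ and $\Omega\big(\epsilon_{\rm f}\min\{\kappa,1/p\}/\log^2(\kappa/p)\big)$. The last constant depends on the polynomial.

*(Proof in the appendix)*

## 5 Related work

**Probabilistic models and noisy search.** Cartis and Scheinberg [CS18] analyzed line search with probabilistically accurate gradients and exact function values. Function noise and the resulting convergence neighborhoods are treated in [BCS21, JSX24], for $p>1/2$. Smaller probabilities are allowed with exact values in [GRVZ18] and with noisy values in [SX25], for finding stationary points. Accelerated step search appears in [NST25] with exact values and in [ZLHG26] with inexact ones. Both need some control of the gradient error outside the accuracy event. The review [BCS26] lists the attainable accuracy under inexact oracles among its central questions. We know of no earlier polynomial guarantee that beats (1) under Assumptions 2–3 with $p\le1/2$.

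**Error control in accelerated methods.** For fixed $p$, Corollary 1 has the same trade-off between speed and accuracy as the intermediate gradient methods of Devolder, Glineur and Nesterov [DGN13, DGN14]. Their oracle supplies a valid lower model at every call, whereas ours may supply mostly invalid ones. The balance $m+\kappa/m$ follows the explanation of acceleration by Allen-Zhu and Orecchia [AO17], in which large gradients give descent and small gradients give low regret. For gradients that are always relatively accurate, acceleration at $\eta\lesssim\kappa^{-1/2}$ is shown in [V+25], and a fourth-root tolerance is reported in the convex case in [TPKO26].

**Corrupted majorities and approximate values.** Keeping a short list of candidates and resolving it with limited trusted information is the idea of list-decodable and semi-verified learning [CSV17]. There the untrusted data are fixed in advance. In [DKPT23], the corrupting noise is independent of the query point. Either structure allows candidates to be matched across query points, and our oracle has neither. Validation losses are used to score untrusted updates by descent in [XKG19, M+25]. With approximate values alone, the floor for polynomially many queries grows with the dimension [SV15, RL16]. Our search for a point with reliable first-order information is related in spirit to reductions from separation to membership oracles [LSV18].

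**Tools used in the proofs.** Lemma 3 is an instance of the minimax and sequential chaining method of Rakhlin, Sridharan and Tewari [RST15], with covers built from perceptron updates as in [Zha02]. We prove it to make its logarithmic dependence on $k$ explicit. The lower bound places Nemirovski's chain function [Nem94] on a hidden path of a tree and smooths it by infimal convolution, as in [GN15].

## 6 Conclusion

The factor $\kappa$ in the convergence neighborhood of stochastic search comes from testing gradients by descent. Testing them by ascent replaces it by $1/p$. Up to logarithms, the smaller of these two factors is the best that any polynomial, dimension-free method can achieve.

Three questions remain open. We do not know whether the optimal floor can be reached in polynomial time, whether the term $\kappa\epsilon_{\rm f}/\varepsilon$ and the powers of $p$ in (14) are necessary, or whether the same floor holds for a constant relative error $\eta$.

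## References

- [AO17] Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- [BCS21] A. S. Berahas, L. Cao, K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.*, 2021.
- [BCS26] A. S. Berahas, L. Cao, K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.
- [CS18] C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- [DGN13] O. Devolder, F. Glineur, Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17.
- [DGN14] O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
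- [DKPT23] I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. First order stochastic optimization with oblivious noise. *NeurIPS*, 2023.
- [GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- [GRVZ18] S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 2018.
- [JSX24] B. Jin, K. Scheinberg, M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM J. Optim.*, 2024.
- [LSV18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- [M+25] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.
- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
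- [Nes83] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- [NST25] L. M. Nguyen, K. Scheinberg, T. H. Tran. Stochastic ISTA/FISTA adaptive step search algorithms for convex composite optimization. *J. Optim. Theory Appl.*, 2025.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [RL16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- [RST15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- [SV15] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- [SX25] K. Scheinberg, M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411.
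- [TPKO26] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
- [V+25] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.
- [XKG19] C. Xie, O. Koyejo, I. Gupta. Zeno: distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.
- [Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- [ZLHG26] S. Zhang, S. Liao, C. Han, T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526.

## Appendix A Proofs

### A.1 Auxiliary results

**Proof of Lemma 1.** The hypothesis gives $\eta\le1/8$. By (2), an accurate sample satisfies

$$\|G-\nabla\phi(y)\|\le2\epsilon_{\rm g}+2\eta\|G\|\le\omega\max\{1,\|G\|/\Gamma\}.$$

If $\|G\|>\Gamma$, this error is at most $\|G\|/4$. Smoothness then gives

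$$\phi(y-G/L)\le\phi(y)-\frac{\|G\|^2}{4L}\le\phi(x)-2\tau,$$

which triggers the descent rule.

Hence all accurate samples have norm at most $\Gamma$. They lie within $\omega$ of $\nabla\phi(y)$ and within $2\omega$ of each other. There are at least $pb/2$ of them, so the clustering loop cannot stop before one of them is deleted. The list element responsible for that deletion is within $3\omega$ of $\nabla\phi(y)$. ∎

**Proof of Lemma 3.** Translate and rescale so that $\Gamma=R=1$ and the ball is centered at $0$. Subtract $h(0)$ from each loss, which leaves the regret unchanged. Then $h(0)=0$ and

$$|h(u)-h(u')|\le\max_j|\langle g_j,u-u'\rangle|\qquad\text{for all }u,u'\in\mathbb R^n.\tag{15}$$

*Step 1: The learner.* For $S\in\mathbb R^U$, define $W_0(S)=\max_u(-S(u))$ and

$$W_r(S)=\sup_{h,h'}\tfrac12\big[W_{r-1}(S+h-h')+W_{r-1}(S-h+h')\big].$$

By induction, $W_r$ is finite, convex and nonincreasing, and $W_r(S-c\mathbf 1)=W_r(S)+c$.

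Let $h,h'$ be independent draws from a finitely supported distribution on losses, with mean $\bar h$. Monotonicity, Jensen's inequality and symmetry give, in turn,

$$\begin{aligned}\min_u\bar h(u)+\mathbb E\,W_{r-1}(S+h)&\le\mathbb E\,W_{r-1}(S+h-\bar h)\\&\le\mathbb E\,W_{r-1}(S+h-h')\le W_r(S).\end{aligned}$$

Apply the minimax theorem to the simplex on $U$ and the convex hull of the bounded set of vectors $h+W_{r-1}(S+h)\mathbf 1$. It yields a distribution $\pi$ such that

$$\mathbb E_\pi h+W_{r-1}(S+h)\le W_r(S)\qquad\text{for every loss }h.$$

In round $t$, use the least-norm such $\pi$ for $r=T-t+1$ and $S=\sum_{s<t}h_s$. These inequalities telescope, so the regret is at most $W_T(0)$. Unrolling the recursion gives

$$W_T(0)\le2\sup\ \mathbb E\max_{u\in U}\sum_{t=1}^T\sigma_th_t(u).\tag{16}$$

Here the $\sigma_t$ are independent uniform signs. The supremum is over sequences in which $h_t$, with slopes $g_{tj}$, depends only on $\sigma_1,\dots,\sigma_{t-1}$.

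*Step 2: Covers.* Fix such a sequence. For $i\ge1$, an *$i$-code* is a list of at most $4^i$ triples $(s,j,\pm)$ with $s\le T$ and $j\le k$. There are at most $(2kT+1)^{4^i}$ such codes. Each defines the predictable points

$$z_t=\sum_{(s,j,\pm)\text{ in the code},\ s\le t}\pm2^{-i}g_{sj}.$$

For every $u\in U$ and every sign path, some $i$-code satisfies $|\langle g_{tj},z_t-u\rangle|\le2^{-i}$ for all $t$ and $j$. To construct it, start from $z=0$ and process $t=1,\dots,T$ in order. While the inequality fails for some $j$, append $(t,j,\pm)$ with the sign of $\langle g_{tj},u-z\rangle$. Each addition lowers $\|z-u\|^2$ by at least $4^{-i}$, so there are at most $4^i$ additions.

*Step 3: Chaining.* Write $z_t^i$ for the points just constructed, and set $z_t^0=0$ and $i_*=\lceil\log_2T\rceil$. By (15), $h_t(u)$ differs by at most $1/T$ from

$$\sum_{i=1}^{i_*}\big[h_t(z_t^i)-h_t(z_t^{i-1})\big],$$

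and the $i$th bracket has absolute value at most $3\cdot2^{-i}$.

For each fixed pair of codes at levels $i$ and $i-1$, clip the bracket to this range. Its sum against the signs $\sigma_t$ is a martingale, and is sub-Gaussian with variance proxy $9T4^{-i}$. There are at most $(2kT+1)^{2\cdot4^i}$ pairs. The expected maximum over pairs is therefore at most $6\sqrt{T\ln(2kT+1)}$. Summing over $i$ in (16) gives

$$W_T(0)\le2+12\,i_*\sqrt{T\ln(2kT+1)}\le\mathcal R_T.\qquad∎$$

### A.2 Complexity results

**Proof of Theorem 2.** The first condition in (13) gives $m\ge3$. In every phase $d>\varepsilon/4$, so

$$\frac{\nu\tau}{32k}\ge\frac{\nu p\,\varepsilon}{256\,m}\ge\epsilon_{\rm f}.$$

Moreover,

$$\omega=\frac{\nu\sqrt{\mu d}}{40\sqrt{72}}\ge\frac{\nu\sqrt{\mu\varepsilon}}{680},\qquad\frac\omega\Gamma=\frac{\nu\sqrt{m/\kappa}}{40\sqrt{1440}}\le\frac14 .$$

Thus (13) implies $\epsilon_{\rm g}\le\omega/4$ and $\eta\Gamma\le\omega/4$. This verifies (3).

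Put

$$N_{\rm b}=\big\lceil\lceil\log_2(\Delta_0/\varepsilon)\rceil(T+8m)I\big\rceil,\qquad b=\lceil8p^{-1}\ln(N_{\rm b}/\delta)\rceil .$$

By (5), with probability at least $1-\delta$, every batch among the first $N_{\rm b}$ is true. On this event, induction with Theorem 1 and Lemma 2 shows that every phase is admissible, that at most $N_{\rm b}$ batches are drawn, and that the final gap is at most $\varepsilon$.

Each search costs $\widetilde O(p^{-2})$ calls, and (12) gives $T=\widetilde O(\nu^{-2}\kappa^{4\nu}\kappa/m)$. Finally,

$$m\le3\sqrt\kappa,\qquad\frac\kappa m\le\sqrt\kappa+\frac{256\,\kappa\epsilon_{\rm f}}{\nu p\,\varepsilon}.$$

These estimates give (14) on the good event. Stopping the run at this budget enforces the bound on every path. ∎

**Proof of Theorem 3.** We again use phases and the descent rule, now with

$$\tau=\Delta/16,\qquad R=\sqrt{2\Delta/\mu},\qquad\Gamma=\sqrt{20L\tau},\qquad\omega=0 .$$

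A phase has at most 32 descents. We give a routine that triggers a descent within a polynomial budget whenever the gap lies in $(\Delta/2,\Delta]$ and its batches are true. The routine is restarted after each descent. If it exhausts its budget or cannot continue, the phase ends. The batch size is chosen from (5) by a union bound, as above.

Fix $x$ with gap in $(\Delta/2,\Delta]$ and normalize by

$$\varphi(u)=\frac{\phi(x+Ru)-\phi(x)}{\Gamma R},\qquad\bar\tau=\frac\tau{\Gamma R}=\frac1{\sqrt{640\kappa}},\qquad\rho=\frac{\sqrt{\bar\tau}}4,\qquad\xi=\frac{\bar\tau\rho^2}{48k}.$$

The minimizer $u^\star$ of $\varphi$ has $\|u^\star\|\le1$ and $\varphi(u^\star)<-8\bar\tau$. The condition on $\varepsilon$ ensures that the observed values $\widehat\varphi$ have error at most $\xi$. At a point with $\widehat\varphi\le2\bar\tau$, Lemma 1 gives at most $k$ vectors of norm at most one, including $\nabla\varphi$. Suppose that no descent occurs.

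*Step 1: Ascent on an ellipsoid.* The routine keeps a matrix $M\in\mathcal M$ with blocks $z$ and $X$, initially both zero. Put

$$\Sigma=X-zz^\top+\tfrac{\bar\tau}8\,\mathrm{Id},\qquad E=z+\rho\,\Sigma^{1/2}B(0,1)\subset B(0,2).$$

For $g\ne0$, let $\lambda_g=\|\Sigma^{1/2}g\|$. The maximizer of $\langle g,\cdot\rangle$ on $E$ is $v^g=z+\rho\Sigma g/\lambda_g$. Start from $s=1$ and $v=z$, and repeat the following steps, storing observed values.

1. If $\widehat\varphi(sv)>2\bar\tau$, reduce $s$ by bisection until $\widehat\varphi(sv)\in[\bar\tau,3\bar\tau/2]$.
2. Build a list at $y=sv$. If $\widehat\varphi(sv^g)\ge\widehat\varphi(sv)+\xi$ for a nonzero list element $g$, set $v\leftarrow v^g$. Otherwise stop.

On $B(0,2)$ we have $\|\nabla\varphi\|\le3LR/\Gamma=3/(20\bar\tau)$. Each bisection therefore takes $O(\log(2\kappa))$ calls. It lowers $\varphi$ by at least $\bar\tau/4$, and hence lowers $s$ by at least $\bar\tau^2/2$. Between bisections there are at most $1+3\bar\tau/\xi$ moves. The loop thus stops after polynomially many calls.

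Let $g^\circ=\nabla\varphi(y)$ at the final point, and put $\chi=\bar\tau/(2s)$. Since $\varphi(y)\ge-2\bar\tau$, we have $\langle g^\circ,u^\star-y\rangle\le-6\bar\tau$. If $s<1$, then also $\langle g^\circ,y\rangle\ge\varphi(y)\ge\bar\tau/2$. Using $v-y=(1-s)y/s$, we obtain

$$\langle g^\circ,u^\star-v\rangle\le-\chi .\tag{17}$$

In particular $\bar\tau/2\le\chi\le3$. The bound $\|u^\star-y\|\le3$ and the failed ascent test show that $g=g^\circ$ satisfies

$$\|g\|\ge2\bar\tau,\qquad\langle g,v^g-v\rangle\le\frac{3\xi}s=\frac{\rho^2\chi}{8k}.\tag{18}$$

Let $\mathcal K$ consist of the list elements that satisfy (18).

*Step 2: The retained candidates are nearly parallel.* Put $n_g=\Sigma^{1/2}g/\lambda_g$ and $\hat v=\Sigma^{-1/2}(v-z)/\rho$, so that $\|\hat v\|\le1$. Since $\langle g,v^g-v\rangle=\rho\lambda_g(1-\langle n_g,\hat v\rangle)$, condition (18) gives

$$\|n_g-\hat v\|^2\le\frac{\rho\chi}{4k\lambda_g}.$$

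Choose $a\in\mathcal K$ with the largest value $\lambda:=\lambda_a$, and put $e_g=g-(\lambda_g/\lambda)a$. For $g\in\mathcal K$,

$$\|\Sigma^{1/2}e_g\|^2=\lambda_g^2\|n_g-n_a\|^2\le\frac{\rho\chi\lambda_g}k.\tag{19}$$

*Step 3: A quadratic cut.* Define

$$t(u)=\langle a,u-z\rangle,\qquad Z(u)=\sum_{g\in\mathcal K}\frac{\lambda\,\langle e_g,u-z\rangle^2}{2\chi\lambda_g},$$

$$Q(u)=(t(u)+2)\Big(t(u)-\rho\lambda+\frac\chi2\Big)-4Z(u).$$

For $g=g^\circ$, inequality (17) gives $\langle g,u^\star-z\rangle\le\rho\lambda_g-\chi$. Hence

$$\frac{\lambda_g}\lambda\big(t(u^\star)-\rho\lambda\big)\le-\chi+|\langle e_g,u^\star-z\rangle|\le-\frac\chi2+\frac{\langle e_g,u^\star-z\rangle^2}{2\chi}.$$

As $\lambda\ge\lambda_g$, this implies $t(u^\star)-\rho\lambda+\chi/2\le Z(u^\star)$. Since $0\le t(u^\star)+2\le4$, we conclude that $Q(u^\star)\le0$.

Identify $Q$ with its symmetric coefficient matrix in the variables $(1,u)$. Then $\langle Q,M\rangle$ is the expectation of $Q$ under any distribution with mean $z$ and covariance $X-zz^\top$. By (19), the expectation of $Z$ is at most $\rho\lambda/2$. Therefore

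$$\langle Q,M\rangle\ge\lambda^2-\frac{\bar\tau}8-4\rho\lambda+\chi\ge\chi-4\rho^2-\frac{\bar\tau}8\ge\frac{\bar\tau}8 .$$

*Step 4: Updating the moments.* The matrix $M^\star=(1,u^\star)(1,u^\star)^\top$ lies in $\mathcal M$, and $\langle Q,M-M^\star\rangle\ge\bar\tau/8$. Replace $M$ by the projection of $M-\bar\tau Q/(8\|Q\|_F^2)$ onto $\mathcal M$, and return to Step 1. This lowers $\|M-M^\star\|_F^2$ by at least $\bar\tau^2/(64\|Q\|_F^2)$.

We have $\lambda\le2$, $\lambda_g\ge2\bar\tau\sqrt{\bar\tau/8}$ and $\|e_g\|\le2$, so $\|Q\|_F=O(k\bar\tau^{-5/2})$. The squared diameter of $\mathcal M$ is at most 8. A descent must therefore occur within $O(k^2\bar\tau^{-7})$ updates. ∎

**Proof of Corollary 1.** Put $\lambda=\varepsilon/R_0^2$ and $\phi_\lambda=\phi+\frac\lambda2\|\cdot-x_0\|^2$, and add the known regularizer to the oracle outputs. The minimizer $x_\lambda$ of $\phi_\lambda$ satisfies $\|x_\lambda-x_0\|\le R_0$. Since $\lambda\|y-x_\lambda\|\le\|\nabla\phi_\lambda(y)\|$, we have

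$$\|\nabla\phi(y)\|\le2\|\nabla\phi_\lambda(y)\|+\lambda R_0 .$$

The modified oracles are therefore $\mathbf{ZO}(\epsilon_{\rm f})$ and $\mathbf{FO}(p,\epsilon_{\rm g}+\eta\varepsilon/R_0,2\eta)$ for $\phi_\lambda$. For large $C$, condition (13) holds with modulus $\lambda$ and target $\varepsilon/2$. Theorem 2 with $\Delta_0=LR_0^2$ gives the stated number of calls, and its output satisfies

$$\phi(x)\le\phi_\lambda(x)\le\phi_\lambda(x^\star)+\varepsilon/2\le\phi^\star+\varepsilon.\qquad∎$$

### A.3 Lower bounds

**Proof of Theorem 4.** Rescaling the variable gives any prescribed $\mu$ without changing condition numbers or objective gaps. It therefore suffices to control the condition number.

*Step 1: The case $q<80J^2$.* On $\mathbb R$, let

$$\phi_\pm(x)=\epsilon_{\rm f}\big(\tfrac34x^2\pm\tfrac12\sin x\big).$$

Both second derivatives lie in $[\epsilon_{\rm f},2\epsilon_{\rm f}]$. Let the zeroth-order oracle report differences of $\frac34\epsilon_{\rm f}x^2$. Let the first-order oracle return $\phi_+'$ or $\phi_-'$ with equal probability. These same oracles are valid for both functions.

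Both minimum values lie in $[-\epsilon_{\rm f}/2,-\epsilon_{\rm f}/16]$, while $\max\{\phi_+,\phi_-\}\ge0$ everywhere. For one of the two functions, the output therefore has gap at least $\epsilon_{\rm f}/16$ with probability at least $1/2$.

*Step 2: A hidden path.* Suppose now that $q\ge80J^2$, and put $c=4J/q$. Then $5cJ\le1/4$. Index the coordinates by the nonroot nodes of the complete binary tree of depth $J$, so that $n<2^{J+1}\le12Nq$. Let

$$K=\Big\{y\ge0:\ \sum_wy_w\le J\Big\}.$$

For a node $w$ at depth $t$, with path $w_1,\dots,w_t=w$, define

$$\psi_w(y)=\max_{1\le i\le t}\,(-y_{w_i}-3ci),$$

$$\phi_w(x)=\min_{y\in K}\Big\{\psi_w(y)+\frac{\|x-y\|^2}{2c}\Big\}+\frac{\|x\|^2}{2J}.$$

The first term is a Moreau envelope. Thus $\phi_w$ is $1/J$-strongly convex, with condition number at most $1+J/c=1+q/4\le\kappa$. Its gradient is $(x-y)/c+x/J$, where $y$ attains the minimum.

The objective will be $\phi_v$ for a leaf $v$. The indicator vector of its path lies in $K$, which gives $\min\phi_v\le-1/2$. Every $y\in K$ has a path coordinate at most one, so $\min\phi_v\ge-1-3cJ\ge-2$. Also $\phi_v(0)\le0$.

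*Step 3: Few gradients and almost equal values.* Let $P_K$ be the projection onto $K$. Call a node $w$ *heavy* at $x$ if $(P_Kx)_w>c$, and *light* otherwise. At most $J/c=q/4$ nodes are heavy. Let $\mathcal C(x)$ consist of the children of the root and of the heavy nodes. Then

$$|\mathcal C(x)|\le2(1+q/4)\le1/p .$$

Suppose that the leaf $v$ is light at $x$. Let $w=v_t$ be the first light node on its path, so that $w\in\mathcal C(x)$. The minimizer $y$ in the definition of $\phi_w(x)$ satisfies $y=P_K(x-cs)$ for some $s\in\partial\psi_w(y)$. Since $\|s\|\le1$, we get $\|y-P_Kx\|\le c$, and hence $y_w\le2c$.

The $t$th piece of $\psi_v(y)$ is thus at least $-2c-3ct$. Every later piece is at most $-3c(t+1)$. Hence $\psi_v(y)=\psi_w(y)$. Because $\psi_v\ge\psi_w$ everywhere, the same $y$ attains the minimum defining $\phi_v(x)$. Moreover, $\psi_v(y)\ge-5cJ$, and $\psi_v\le0$ on $K$. Setting

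$$\phi_0(x)=\frac{\operatorname{dist}(x,K)^2}{2c}+\frac{\|x\|^2}{2J}\ge0,$$

we conclude that

$$\nabla\phi_v(x)=\nabla\phi_w(x),\qquad0\le\phi_0(x)-\phi_v(x)\le5cJ .\tag{20}$$

In particular, $\phi_v$ has gap at least $1/4$ at every point where $v$ is light.

*Step 4: The oracles.* At a point where $v$ is heavy, use the exact value and gradient of $\phi_v$. At a point $x$ where $v$ is light, use the value $\phi_0(x)$, and return $\nabla\phi_w(x)$ for a uniformly random $w\in\mathcal C(x)$. The zeroth-order oracle reports differences of these values. By (20), the gradient is exact with probability at least $p$, and differences have error at most $5cJ$.

The answers in the light case do not depend on $v$. Run the method with these answers at every point, and draw an independent uniform leaf $v$. The run involves at most $2N+1$ points, including the output. The probability that $v$ is heavy at one of them is at most

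$$(2N+1)\,\frac q4\,2^{-J}\le\frac14 .$$

Outside this event, the run coincides with the run on $\phi_v$, and the output has gap at least $1/4$. For some fixed $v$, this happens with probability at least $3/4$.

Finally, multiply the objective and the oracle outputs by $\epsilon_{\rm f}/(5cJ)=\epsilon_{\rm f}q/(20J^2)$. The value error is then at most $\epsilon_{\rm f}$, the initial gap is at most $q\epsilon_{\rm f}$, and the output gap is at least $\epsilon_{\rm f}q/(80J^2)$. ∎

**Proof of Corollary 2.** Part 2 follows from Theorem 4 with $\Delta_0=q\epsilon_{\rm f}$, because a polynomial budget gives $J=O(\log(\kappa/p))$.

For part 1, Theorem 2 with $\nu=1/2$ reaches the gap $1536\,\epsilon_{\rm f}/p$. The gap $3\kappa\epsilon_{\rm f}$ is reached by the usual descent test. Sample $G$ at $x$, and move to $x-G/L$ if $D(x-G/L,x)<-\epsilon_{\rm f}$. No accepted move increases $\phi$. While the gap exceeds $3\kappa\epsilon_{\rm f}$, an exact gradient is accepted and multiplies the gap by at most $1-1/\kappa$. Hence $O(p^{-1}\kappa\log(2+\Delta_0/\epsilon_{\rm f}))$ calls suffice with probability $3/4$. Use whichever of the two methods has the smaller floor. ∎
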